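# Hiding Verified Comparisons from Agents Who Share Their Assignments: Near-Tight Bounds for Crowdsourced Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who crowdsources a ranking can verify a few comparisons in advance and pay a fixed amount to each agent who gets them right. Frangias, Lin, Vitercik and Zampetakis showed that logarithmically many verifications suffice when effort is all-or-nothing, and asked what changes if agents collude. We answer this for agents who decide one comparison at a time how much work to do, and who share their assignments but not their answers.

Suppose that $n$ items are in uniformly random order and that each agent sorts $\Theta(m)$ of them, where $\sqrt n\le m\le n$. Each agent sees up to $c$ assignments, including his own. The principal verifies at most $v$ comparisons, where $\log^4 n\le v\le n^{0.9}$. In units of an agent's cost per comparison, the least total payment that induces exact sorting is
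$$\tilde\Theta\left(\frac{n^2}{m^2}\left(m+\frac{\min\{n^2,\;cm(m+v)\}}{v^2}\right)\right).$$
The lower bound covers every contract of this form that works whichever sorting procedure the agents start with. For balanced assignments it also covers agents who use only utility-maximizing procedures. When $m=\sqrt n$, keeping the total payment at $\tilde O(n^{3/2})$ takes $\tilde\Theta(n^{1/4}\sqrt c)$ verifications for $c\le\sqrt n$, then $\tilde\Theta(c)$ for $c$ up to $n^{3/4}$, and $\tilde\Theta(n^{3/4})$ for all larger $c$.

## 1 Introduction

Courses, search platforms and developers of language models all pay people to put items in order. A common way to check this work is to mix in a few questions whose answers are already known. Such questions are expensive to prepare, so they are reused across workers. They provide an incentive only while the workers cannot tell them from the rest.

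Frangias, Lin, Vitercik and Zampetakis [9] analyze this practice as a contract. In their mechanism, CrowdSort, a principal has $s$ agents sort blocks of about $\sqrt n$ items. She tests all of them on the same $O(\log s)$ verified comparisons and pays those who pass. If a comparison costs an agent $\psi$, she pays $\tilde O(\psi n^{3/2})$ in total, which is close to the cost of the agents' labor. The first open question in [9] is how the mechanism must change if agents collude, since colluders could spot the common comparisons.

In the model of [9], an agent commits to doing all of his work or none of it before he sees his assignment. Spotting the verified comparisons is useful only if he can direct his effort. We therefore let each agent look at some of the other assignments and then choose which comparisons to make. For pass/fail contracts with verification in advance, we determine the tradeoff among payment, verification and the extent of this sharing, up to logarithmic factors.

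**Key challenges.** The verified comparisons must meet two requirements.

(a) They must include pairs that are nearly adjacent in an agent's block. Otherwise a rough sort passes the test.

(b) They must look like the other nearly adjacent pairs, even to someone who has seen several blocks.

Pairs of the first kind are costly to find, so the principal wants to reuse them. Reuse is what makes them recognizable. A lower bound must account for every way of disguising them, including decoys and correlated assignments. An upper bound must cope with agents who do recognize some of them.

### 1.1 Our contributions

The results assume a uniformly random ranking, blocks of $\Theta(m)$ items with $\sqrt n\le m\le n$, and at most $v\le n^{0.9}$ verifications. Each agent sees at most $c$ blocks. Define
$$\Phi=m+\frac{\min\{n^2,\;cm(m+v)\}}{v^2},\qquad v^*=\min\left\{\frac n{\sqrt m},\;\sqrt{cm}+c\right\}.\tag{1}$$

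1. **Locating the verified comparisons.** For every contract, there are at most $c-1$ agents whose blocks identify a small fraction of all pairs as suspicious. Any given agent is tested on an unsuspicious, nearly adjacent pair with probability only $\tilde O(m/\Phi)$ (Lemma 2.3).

2. **Lower bounds on payments.** A contract that makes agents finish sorting, whichever procedure they start with, must pay $\tilde\Omega(\psi\Phi n^2/m^2)$ in total. This holds for any number of agents (Theorem 2.4). For balanced assignments, such as the design behind CrowdSort, it holds even if agents use only utility-maximizing procedures (Theorem 2.5).

3. **A matching contract.** For $v\ge\log^4n$, our algorithm PlantSort pays $\tilde O(\psi\Phi)$ to each of $O((n/m)^2\log n)$ agents and recovers the exact ranking with probability at least $1-n^{-2}$ (Theorem 3.5).

4. **Principal's utility.** Within these classes of contracts, a total payment of $\tilde O(\psi n^2/m)$, roughly the cost of the labor, is possible if and only if $v=\tilde\Omega(v^*)$ (Theorem 3.6).

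For the block size $m=\sqrt n$ of [9], the threshold $v^*$ has three regimes.

| Blocks seen by each agent | Verifications necessary and sufficient | Reason |
|---|---|---|
| $1\le c\le n^{1/2}$ | $\tilde\Theta(n^{1/4}\sqrt c)$ | About $c$ close pairs are needed, and $v$ items contain about $v^2/m$. |
| $n^{1/2}\le c\le n^{3/4}$ | $\tilde\Theta(c)$ | The verified items form a secret of only $\tilde O(v)$ bits. |
| $c\ge n^{3/4}$ | $\tilde\Theta(n^{3/4})$ | Random blocks contain close verified pairs by chance. |

Thus logarithmic verification at near-cost payments does not extend beyond all-or-nothing effort, even when $c=1$. On the other hand, $\tilde O(n^{3/4})$ verifications suffice to supervise about $n$ agents who see every assignment.

### 1.2 Related work

**Crowdsourced ranking.** The closest work is [9]. We take from it the timing, the pass/fail payments, the two agent types, and the use of common verified items to catch random reports. Gelles, Lotker and Mallmann-Trenn [11] study one-round sorting by reliable $m$-wise comparators, which takes $\Theta(n^2/m^2)$ blocks. Vitercik, Zampetakis and Zhang [16] use expert verification to resolve ambiguities in comparisons already collected.

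**Gold questions and collusion.** Checco, Bates and Demartini [4, 5] build and experimentally evaluate an attack in which workers pool their questions to detect the verified ones. This is the kind of collusion we model. De Alfaro et al. [7] also point out that workers can intersect their assignments, and they avoid the problem by having workers check one another. Chen, Feng and Yu [6] elicit comparisons through peer agreement. Steinhardt, Valiant and Charikar [15] study estimation in the presence of adversarial coalitions. We know of no earlier bounds that relate payment, verification and coalition size for ranking.

**Techniques.** Conditioning on a few variables until each remaining one carries little information is the idea behind pinning and correlation rounding [12, 14]. Naor and Rothblum [13] use a related argument to learn to imitate a party who holds a short secret. Measuring progress by the adjacent pairs that have been compared goes back at least to Borodin et al. [1]. Lemma 3.4 is an elementary result in the tradition of sorting under partial information [3, 10].

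## 2 Lower bound: What shared assignments reveal

Section 2.1 gives the model. Section 2.2 shows that a few blocks give away most of what the principal can test, and Section 2.3 derives the bounds on payments. Appendix B contains the full proofs.

### 2.1 Model and notation

Write $\log=\log_2$ and $L=\log n$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $L$. Throughout, $n$ is sufficiently large, $\pi\in(0,1]$ is a constant, $\psi>0$, and $m,v,c$ are integers with
$$\sqrt n\le m\le n,\qquad 1\le v\le n^{0.9},\qquad c\ge1.$$

Each item $x$ has a score $U_x$. The scores are independent and uniform on $[0,1]$, so they induce a uniformly random ranking $\sigma$. They can be accessed only through comparisons.

Each of the $s$ agents has a *circle* $F_i$, a set of at most $c$ agents that includes $i$. Circles are fixed in advance. The principal knows $c$ but not the circles. She publicly commits to a *contract*, consisting of $s$, a payment $p$, and a randomized procedure for steps 1 and 2 below.

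1. The principal privately makes at most $v$ comparisons, chosen adaptively.
2. She gives agent $i$ a set $S_i$ of between $m/4$ and $m$ items, his *block*. She also chooses a secret set $V_i$ of pairs within $S_i$. The order of each pair in $V_i$ must follow from her comparisons, possibly by transitivity.
3. Agent $i$ sees $S_j$ for all $j\in F_i$. He adaptively compares items of $S_i$ at cost $\psi$ per comparison, and then writes down a total order of $S_i$.
4. Independently of everything else, he turns out to be "good" with probability $\pi$, and his written order is submitted. Otherwise he is "bad", and a uniformly random order is submitted.
5. He is paid $p$ if the submitted order is correct on every pair in $V_i$, and nothing otherwise.

We call $sp$ the *budget*. An agent *fails* if his written order is wrong on some pair in $V_i$. His payment when he is bad does not depend on his actions. Maximizing his expected utility is therefore the same as minimizing the expectation of his *loss*,
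$$(\text{number of comparisons})+\rho\cdot\mathbf 1\{\text{he fails}\},\qquad\text{where }\rho=\pi p/\psi .$$

**Definition 2.1.** A strategy is *optimal* if it minimizes the expected loss. It is *stable* if, at every history where it stops with positive probability, no continuation has strictly smaller conditional expected loss. A continuation may make further comparisons and may change the written order.

Every optimal strategy is stable. Stability also allows an agent to start with a familiar method such as quicksort, as agents do in [9], provided that he is rational about quitting.

**Definition 2.2.** A contract is *$c$-resilient* if, for all circles and all stable strategies, the following holds with probability at least $1-n^{-2}$: every pair of items lies in the block of a good agent, and every good agent submits the correct order. It is *weakly $c$-resilient* if this is required only for optimal strategies.

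A contract is *balanced* if, with probability at least $1-n^{-2}$, there are *cores* $W_i\subseteq S_i$ with $|S_i\setminus W_i|\le m/L^2$ such that no pair lies in more than $Lsm^2/n^2$ cores.

For example, take the social golfer design of [9] on $n=q^2$ items, repeat each subset $r$ times, and give each agent one subset together with $O(\log n)$ common verified items. With $m=q+O(\log n)$, this contract is balanced.

### 2.2 Locating the verified comparisons

An item is *gold* if it appears in one of the principal's comparisons. The set $G$ of gold items has size at most $2v$, and every tested pair lies within $G$. For a pair $e=\{x,y\}$, define
$$d(e)=\frac{1+\big|\lceil nU_x\rceil-\lceil nU_y\rceil\big|}{n},\qquad \varphi(e)=\frac{\mathbf 1\{e\subseteq G\}}{d(e)}.$$
Thus $d(e)\in[1/n,1]$ is a rounded distance, and $\varphi$ gives more weight to closer gold pairs.

Given a set $F$ of agents, write $S_F=(S_j)_{j\in F}$. Call a pair $e$ *suspicious* if
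$$\mathbb E[\varphi(e)\mid S_F]>\tau,\qquad\text{where }\tau=v^2L^5/n^2 .$$
Anyone who sees $S_F$ can determine the suspicious pairs without making a comparison.

A pair within $S_i$ is *near* if fewer than $L^2$ items of $S_i$ lie between its members. Let $R_i$ be the event that $S_i$ contains a near, unsuspicious pair of gold items.

**Lemma 2.3.** *For every contract there is a set $F$ of at most $c-1$ agents such that*

1. *the expected number of suspicious pairs is at most $4n^2/L^4$, and*
2. *$\mathbb P[R_i]=O(L^7m/\Phi)$ for every agent $i$.*

*Proof sketch.* The close gold pairs are described by a variable of entropy $\tilde O(\min\{v,v^2/m\})$. After at most $c-1$ well-chosen blocks are revealed, no further block reveals more than a $1/c$ share of this entropy. A block that is almost independent of the secret can contain an unsuspicious close gold pair only about as often as it would by chance. ∎

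### 2.3 Agents' incentives

Lemma 2.3 says that an agent risks little by neglecting unsuspicious near pairs. To turn this into a bound on $p$, we show that neglecting them saves many comparisons.

**Theorem 2.4.** *Every $c$-resilient contract satisfies*
$$sp=\Omega\left(\frac{\psi\,n^2\,\Phi}{m^2L^7}\right).$$

The agents in the proof run quicksort but postpone every recursive call that consists of one unsuspicious pair. Together they postpone $\Omega(n^2/m)$ comparisons, and the payment must be high enough to make them go back to these.

One might hope that this cost disappears when agents optimize their entire procedure. For balanced contracts it does not.

**Theorem 2.5.** *Every balanced, weakly $c$-resilient contract satisfies $p=\Omega(\psi\Phi/L^7)$, and hence also the bound of Theorem 2.4.*

For the example after Definition 2.2, with $v=O(\log n)$, each agent must be paid $\tilde\Omega(\psi n)$ even when $c=1$. His sorting costs him only $\tilde O(\psi\sqrt n)$.

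## 3 A matching contract

We now construct a contract that meets these bounds whenever $v\ge L^4$. Appendix C contains the full proofs.

### 3.1 Allocation of items

Set
$$\ell=\lceil L^2\rceil,\qquad g=\left\lfloor\min\{v/L^4,\;v^*\}\right\rfloor,\qquad b=\min\{g,\lfloor m/\ell\rfloor\},$$
$$\alpha=\frac m{2n},\qquad\gamma=\frac1{2c},\qquad s=\left\lceil\frac{16n^2L}{\pi m^2}\right\rceil .$$

> **Algorithm 1: PlantSort**
>
> 1. **Buckets.** Sort a uniformly random set of $b\ell$ items. Cut the ranking just after the sampled items numbered $\ell,2\ell,\dots,(b-1)\ell$. This defines buckets $B_1,\dots,B_b$ of consecutive items. The bucket of any item can be found by binary search when needed.
> 2. **Single tokens.** Create $\mathrm{Poisson}(g)$ tokens, each holding an independent uniformly random item.
> 3. **Double tokens.** Independently for each $(a,a')\in[b]^2$, create $\mathrm{Poisson}\big((g/b)2^{-|a-a'|}\big)$ tokens. Each holds an independent uniformly random element of $B_a\times B_{a'}$.
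> 4. **Verification.** Let $G_0$ be a fixed set of $\lceil L\rceil$ items. Sort the set $G^*$ consisting of $G_0$ and all items held by tokens.
> 5. **Blocks.** Put each item in each core $W_i$ independently with probability $\alpha$. Hand each token to each agent independently with probability $\gamma$. Let $S_i$ consist of $W_i$, $G_0$, and the items of the tokens handed to $i$. Agents see only the resulting sets.
> 6. **Tests.** Let $V_i$ consist of all pairs within $S_i\cap G^*$. Output the ranking determined by the submitted orders that pass their tests.

To draw from a bucket in step 3, the principal reads a stream of independent uniformly random items and locates each by binary search. Each request is served by the first unused stream item in the required bucket.

If she would exceed $v$ comparisons, or some block has size outside $[m/4,m]$, she *aborts*. She then assigns arbitrary blocks of size $m$ with no tests.

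*Algorithm overview.* Double tokens supply close pairs. The rate $\gamma$ is low enough that a token handed to an agent is often seen by nobody else in his circle. Token counts are Poisson, so recognizing one token does not rule out another. Single tokens cover the pairs that consist of a recognized item and its neighbor. Finally, the factor $2^{-|a-a'|}$ decays gradually, so recognizing a double token does not make the agent nearly certain about the order of two adjacent items.

**Lemma 3.1.** *With probability $1-n^{-\omega(1)}$, all of the following hold: PlantSort does not abort, every bucket has size in $[n/(2b),2n/b]$, the cores meet the conditions for balance, and no bad agent is paid. With probability at least $1-n^{-3}$, every pair lies in the block of a good agent.*

### 3.2 Payment function

Fix an agent, his circle, and any strategy. Consider the pairs that are adjacent in the true order of his block. Let $D$ be the number of them that he writes in the wrong order, and let $J$ be the number that he has not compared. Define
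$$w=\min\left\{\frac1m,\;\max\left\{\frac{g^2}{n^2},\;\frac{gb}{cm^2}\right\}\right\}.$$

The first lemma says that, on average, each error carries a risk of order $w$, however the agent uses the blocks he has seen.

**Lemma 3.2.** *Under PlantSort, $\mathbb E[D]\le(385/w)\,\mathbb P[\text{the agent fails}]+2n^{-5}$.*

Next, skipped comparisons lead to errors. This needs proof because the blocks carry information about the ranking.

**Lemma 3.3.** *Under PlantSort, $\mathbb E[J]\le C_1\mathbb E[D]+2n^{-5}$ for an absolute constant $C_1\ge1$.*

Finally, an agent who has skipped few adjacent pairs can finish cheaply, even though he does not know which pairs they are.

**Lemma 3.4.** *From any history, there is a randomized procedure that determines the order of the block. For every true order consistent with the history, it makes at most $C_2L^2J$ further comparisons in expectation, where $C_2\ge1$ is an absolute constant.*

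In view of these lemmas, we set
$$p=\frac{\psi}{\pi}\cdot\frac{770\,C_1C_2L^2}{w}.\tag{2}$$
We have not tried to optimize constants or powers of $L$.

### 3.3 Correctness of PlantSort

**Theorem 3.5.** *Suppose $v\ge L^4$. PlantSort with payment (2) is balanced and $c$-resilient, and $p=O(\psi L^{12}\Phi)$. Sorting the block gives each agent nonnegative expected utility. For all circles and all stable strategies, the principal outputs the true ranking with probability at least $1-n^{-2}$.*

### 3.4 Principal's incentives

The following theorem combines the two sections. As in [9], let $\bar\psi$ be the principal's own cost per comparison, so that sorting alone costs her $\Theta(\bar\psi n\log n)$.

**Theorem 3.6.** *In the model of Section 2.1, consider either the class of $c$-resilient contracts or the class of balanced, weakly $c$-resilient contracts.*

1. *For $v\ge L^4$, the least budget is $\tilde\Theta(\psi n^2\Phi/m^2)$.*
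2. *A budget of $\tilde O(\psi n^2/m)$ requires $v=\tilde\Omega(v^*)$, and is achieved with $v=\lceil L^4v^*\rceil$.*
3. *Let $m=\lceil\sqrt n\rceil$. If $v$ is polylogarithmic in $n$, a contract can cost the principal less than sorting alone only if $\bar\psi/\psi=\tilde\Omega(n\min\{c,n\})$. With $v=\lceil L^4v^*\rceil=\tilde O(n^{3/4})$, it suffices for every $c$ that $\bar\psi/\psi\ge\sqrt n\,L^{13}$.*

## 4 Conclusions and future directions

We determined, up to logarithmic factors, the cost of pass/fail contracts with verification in advance when agents can direct their effort and can see one another's assignments. The total payment of CrowdSort remains achievable up to such factors. The number of verifications must become polynomial in $n$, but it stays sublinear however widely assignments are shared.

Three restrictions of the model lead to further questions. First, our agents do not share answers or payments, and the upper bound does not cover coalitions that do. Second, our lower bounds do not cover graded payments, verification after the reports arrive, or payments based on agreement between agents. Third, the agents in the lower bounds compute exact conditional probabilities. For $c>m$, finding the verified items resembles finding a planted dense subgraph. Do fewer verifications suffice against agents limited to polynomial time?

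## A Summary of notation

| Notation | Definition |
|---|---|
| $n,\ s,\ L$ | number of items, number of agents, $\log_2 n$ |
| $m,\ v,\ c$ | bounds on block size, verifications and circle size |
| $p,\ \psi,\ \pi,\ \rho$ | payment, cost per comparison, probability of being good, $\pi p/\psi$ |
| $S_i,\ W_i,\ V_i,\ F_i$ | block, core, tested pairs and circle of agent $i$ |
| $G,\ G^*$ | items the principal has compared; items PlantSort uses in tests |
| $R_i$ | event that $S_i$ contains a near, unsuspicious gold pair |
| $D,\ J$ | numbers of adjacent pairs written wrongly and left uncompared |
| $\Phi,\ v^*$ | payment scale and verification threshold in (1) |

## B Omitted proofs from Section 2

Let $Z$ consist of the principal's random choices and the outcomes of her comparisons. It determines $G$, the blocks and the tests. Revealing each score when its item is first compared gives two facts.

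* **(F1)** The gold scores, in order of first use, form an initial segment of a sequence of $2v$ independent uniform variables.
* **(F2)** Given $Z$ and the gold scores, the other scores are independent and uniform.

For two independent uniform scores, $d$ takes each value $j/n$ with probability at most $2/n$. Hence $\mathbb P[d\le\Delta]\le2\Delta$ and $\mathbb E[1/d]\le2\sum_{j\le n}1/j\le2L$. By (F1), for every $\Delta>0$,
$$\mathbb E\sum_e\varphi(e)\le4v^2L,\qquad \mathbb E\,\big|\{e\subseteq G:d(e)\le\Delta\}\big|\le4v^2\Delta.\tag{3}$$

We use standard facts about entropy [8]. We also use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\exp(f)$, valid for bounded $f$ (see [2, Chapter 4]). When $f$ is the indicator of an event $\mathcal E$, it gives
$$P(\mathcal E)\le\mathrm{KL}(P\|Q)+2\,Q(\mathcal E).\tag{4}$$

### Proof of Lemma 2.3

Part 1 holds for every $F$, by (3) and Markov's inequality. Markov's inequality also shows that every unsuspicious pair $e$ satisfies
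$$\mathbb P[e\subseteq G,\ d(e)\le\Delta\mid S_F]\le\tau\Delta\qquad\text{for all }\Delta>0.\tag{5}$$
In particular, $\mathbb P[e\subseteq G\mid S_F]\le\tau$. Entropies in this proof are in nats.

*Step 1: near pairs are close.* Let $k=|S_i\setminus G|$ and $\Delta(k)=6L^2/k$, with $\Delta(0)=\infty$. We claim that, except with probability $n^{-3}$, every near pair in $S_i$ has $d\le\Delta(k)$. This is trivial if $k\le6L^2$.

Otherwise, condition on $Z$ and divide $[0,1]$ into intervals of length $2L^2/k$ and a shorter remainder. By (F2) and a Chernoff bound, every full interval contains at least $L^2$ scores of $S_i\setminus G$, except with probability $n\exp(-L^2/4)\le n^{-3}$. Two scores that differ by more than $4L^2/k$ have a full interval between them. So every near pair has $d\le4L^2/k+2/n\le\Delta(k)$.

*Step 2: a short secret.* We define a random variable $\Gamma$ that does not depend on $F$ or $i$. For each $F$ and $i$ we also define an event $\mathcal E_i$ determined by $(\Gamma,S_i,S_F)$. They will have three properties.

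* (i) $\mathbb P[R_i]\le\mathbb P[\mathcal E_i]+n^{-3}$.
* (ii) $H(\Gamma)=O\big(L^3v^2/(m+v)\big)$.
* (iii) Fix a value of $S_F$, replace $S_i$ by any fixed set $S$ of at most $m$ items, and draw $\Gamma$ from its law given $S_F$. Then $\mathcal E_i$ has probability at most $24\tau mL^2$.

*Case $v\le m/16$.* Here $k\ge m/4-2v\ge m/8$, so $\Delta(k)\le\Delta_0:=48L^2/m$. Let $\Gamma$ be the set of gold pairs with $d\le\Delta_0$. Let $\mathcal E_i$ be the event that $S_i$ contains an unsuspicious pair of $\Gamma$. Step 1 gives (i). A union bound with (5) gives (iii), since $\binom m2\tau\Delta_0\le24\tau mL^2$.

For (ii), an indicator with mean $q$ has entropy at most
$$q+q\ln(1/q)\le q(1+4\ln n)+n^{-4}.$$
Summing over all pairs and using (3),
$$H(\Gamma)\le4v^2\Delta_0(1+4\ln n)+n^{-2}=O(L^3v^2/m).$$

*Case $v>m/16$.* Let $\Gamma$ consist of $G$ and the numbers $\lceil nU_x\rceil$ for $x\in G$. It takes at most $(n^2+1)^{2v}$ values, so $H(\Gamma)=O(vL)$. This gives (ii), because $v\le17v^2/(m+v)$. Let $\mathcal E_i$ be the event that $S_i$ contains an unsuspicious gold pair with $d\le\Delta(|S_i\setminus G|)$. Step 1 again gives (i).

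For (iii), let $\nu$ be the number of unsuspicious pairs within $S$. We may assume $\nu\ge1$.

* If $|S\setminus G|\ge\nu/(2m)$, then $\mathcal E_i$ requires one of these pairs to be gold with $d\le12mL^2/\nu$. By (5), such a pair exists with probability at most $12\tau mL^2$.
* If $|S\setminus G|<\nu/(2m)$, then fewer than $\nu/2$ pairs within $S$ meet $S\setminus G$. So more than half of the $\nu$ unsuspicious pairs are gold. By Markov's inequality, this has probability at most $2\tau$.

Adding the two bounds gives (iii).

*Step 3: choosing $F$.* Start with $F=\emptyset$. While some agent $i$ has $I(\Gamma;S_i\mid S_F)>H(\Gamma)/c$, add him to $F$. Each addition lowers $H(\Gamma\mid S_F)$ by more than $H(\Gamma)/c$, so there are at most $c-1$ additions. The resulting $F$ depends only on the contract, and $I(\Gamma;S_i\mid S_F)\le H(\Gamma)/c$ for every $i$.

*Step 4: conclusion.* Let $P$ be the law of $(\Gamma,S_i,S_F)$. Let $Q$ be the law obtained by drawing $S_F$ and then drawing $\Gamma$ and $S_i$ independently from their conditional laws. Then $\mathrm{KL}(P\|Q)=I(\Gamma;S_i\mid S_F)$. By (4) and (i)–(iii),
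$$\mathbb P[R_i]\le\frac{H(\Gamma)}c+48\tau mL^2+n^{-3}=O\left(\frac{L^7mv^2}{\min\{n^2,\,cm(m+v)\}}\right).$$
If the second term of $\Phi$ is at least $m$, this is $O(L^7m/\Phi)$. Otherwise $\Phi\le2m$, and the claim follows from $\mathbb P[R_i]\le1$. ∎

### Proof of Theorem 2.4

Take $F$ from Lemma 2.3 and let $F_i=F\cup\{i\}$.

*The strategies.* Agent $i$ gives his items uniformly random distinct priorities. He runs quicksort, using the item of highest priority in each call as the pivot. He *postpones* every call that consists of exactly two items forming an unsuspicious pair. When only postponed calls remain, he follows a deterministic continuation of least conditional expected loss. One exists because he never needs to repeat a comparison, which leaves finitely many choices. The resulting strategy is stable, since an improvement at a stopping history would improve this continuation.

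Let $K_i$ be the number of comparisons in the continuation. When it begins, the agent knows the order of his block except within the postponed pairs, each of which is adjacent and unsuspicious. If he stopped at once and wrote an order consistent with his comparisons, he could fail only on $R_i$. His continuation is at least as good, so
$$\mathbb E[K_i]\le\rho\,\mathbb P[R_i].\tag{6}$$

*Many pairs are postponed.* The *owner* of a pair is the first agent whose block contains it. Call a pair *eligible* if it has an owner, is unsuspicious, and contains no gold item. Eligibility is determined by $Z$. By resilience and Lemma 2.3, the expected number of eligible pairs is at least
$$(1-n^{-2})\binom n2-2vn-\frac{4n^2}{L^4}\ge\frac{n^2}3 .$$

Condition on $Z$ and fix an eligible pair $\{x,y\}$. The other items in its owner's block cut $[0,1]$ into fewer than $m$ gaps. By (F2) and the Cauchy–Schwarz inequality, $x$ and $y$ fall in the same gap with probability at least $1/m$.

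In that case the pair is adjacent and has at most two neighboring items in the block. With probability at least $1/6$, these neighbors all have higher priority than both $x$ and $y$. Then $\{x,y\}$ is a call of quicksort and is postponed. So the number $X$ of eligible pairs postponed by their owners satisfies $\mathbb E[X]\ge n^2/(18m)$.

*Almost all of them must be compared later.* Let $Y$ count the eligible pairs that their owners postpone and never compare. Suppose that $\{x,y\}$ is counted, and exchange $U_x$ and $U_y$ while keeping all random choices fixed. This does not change $Z$, because neither item is gold. It does not change the owner's history or written order, because the two items are adjacent in his block and he never compares them.

The exchange preserves probability, so the owner is wrong about $\{x,y\}$ on exactly half of the event that the pair is counted. Thus the expected number of pairs written wrongly by their owners is at least $\mathbb E[Y]/2$.

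If some written order is wrong, the first agent with a wrong order is good with probability $\pi$. By resilience, some written order is therefore wrong with probability at most $n^{-2}/\pi$. It follows that $\mathbb E[Y]/2\le\binom n2n^{-2}/\pi$, so $\mathbb E[Y]\le1/\pi$.

Combining these bounds with (6) and Lemma 2.3,
$$\frac{n^2}{18m}-\frac1\pi\le\sum_i\mathbb E[K_i]\le s\rho\cdot O\left(\frac{L^7m}\Phi\right).$$
Substituting $\rho=\pi p/\psi$ proves the theorem. ∎

### Proof of Theorem 2.5

Use the same circles, and give every agent a deterministic optimal strategy.

*Choosing an agent.* Let $h_i$ be the number of suspicious pairs within $S_i$, and let $u_i=|S_i\cap G|$. Let $h$ be the total number of suspicious pairs, and put $r=Lsm^2/n^2$.

When the cores exist, each has at least $m/5+1$ items, so each item lies in at most $5rn/m$ cores. Therefore
$$\sum_ih_i\le rh+\frac{sm^2}{L^2},\qquad\sum_iu_i\le\frac{10vrn}m+\frac{sm}{L^2}.$$
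The cores fail to exist with probability at most $n^{-2}$, and we always have $h_i\le m^2$ and $u_i\le m$. Since $\mathbb E[h]\le4n^2/L^4$ and $v\le n^{0.9}$, some agent $i$ satisfies
$$\mathbb E[u_i+h_i/m]=O(m/L^2).\tag{7}$$
Fix this agent and write $M=|S_i|$.

*His optimal strategy is expensive.* Given $Z$, his strategy is a binary decision tree, and the order of his $M-u_i$ non-gold items is uniformly random. His written order is wrong with probability at most $n^{-2}/\pi$. The expected depth of a binary tree is at least the entropy of its leaf, in bits. By Fano's inequality, his expected number of comparisons is therefore at least
$$\mathbb E\big[\log\,(M-u_i)!\big]-1-\frac{\log m!}{\pi n^2}\;\ge\;\mathbb E[M\log M-2M]-o(m).\tag{8}$$
Here we used (7) and $\log\,(M-u_i)!\ge\log M!-u_iL$.

*A cheaper strategy.* He can instead choose $t=\lfloor M/64\rfloor$ uniformly random pivots, sort them by binary insertion, and locate every other item among them by binary search. This costs at most $\lceil\log(t+1)\rceil\le\log M-5$ comparisons per item. It divides the non-pivots into *classes*, the gaps determined by the pivots.

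If some class has at least $L^2$ items, he sorts the whole block. Otherwise he compares every suspicious pair that lies within a class. He then writes any order consistent with his comparisons.

A given set of $j$ items contains no pivot with probability at most $(127/128)^j$. So a large class has probability $n^{-\omega(1)}$ and contributes $o(1)$ to his expected cost. The same bound shows that, for every true order, each item shares its class with $O(1)$ others in expectation.

Condition on $Z$ and count the suspicious pairs within classes.

* If $u_i\ge M/2$, the expected number of all pairs within classes is $O(M)=O(u_i)$.
* If $u_i<M/2$, pairs containing a gold item contribute $O(u_i)$. The non-gold items are exchangeable by (F2), and there are more than $m/8$ of them. So any two of them share a class with probability $O(1/m)$, and suspicious pairs of this kind contribute $O(h_i/m)$.

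By (7), these comparisons cost $o(m)$ in expectation.

Every pair that he writes wrongly is near and unsuspicious, so he fails only on $R_i$. His expected loss is thus at most
$$\mathbb E[M\log M-5M]+o(m)+\rho\,\mathbb P[R_i].$$
By optimality, this is at least (8). Hence $\rho\,\mathbb P[R_i]\ge3\,\mathbb E[M]-o(m)\ge m/2$, and Lemma 2.3 gives $p=\Omega(\psi\Phi/L^7)$. Finally, the blocks cover all pairs with positive probability, so $s\ge\binom n2/\binom m2\ge n^2/m^2$. ∎

## C Omitted proofs from Section 3

The *ideal process* is Algorithm 1 run without the abort rule. We couple it with PlantSort so that the two coincide unless PlantSort aborts. Call a probability *negligible* if it is $n^{-\omega(1)}$. The parameter choices give
$$1\le b\le g\le\min\{n^{3/4},\,2c\sqrt m\},\qquad b\ell\le m,\qquad s=O(nL),\qquad 1/w\le n^2.$$

### Proof of Lemma 3.1

We work in the ideal process. By Chernoff bounds and union bounds over polynomially many events, the claims in the next four paragraphs fail with negligible probability.

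*Buckets.* Every bucket contains exactly $\ell$ sampled items. An interval of fewer than $n/(2b)$ ranks contains fewer than $\ell/2$ sampled items in expectation, and an interval of more than $2n/b$ ranks contains more than $2\ell$. Chernoff bounds also hold for sampling without replacement, so no such interval contains exactly $\ell$. All bucket sizes therefore lie in $[n/(2b),2n/b]$.

*Comparisons.* The number of double tokens that use a given bucket is Poisson with mean at most $6g/b$. So each bucket receives at most $\ell g/b$ requests. The first $4\ell g$ stream items include at least $\ell g/b$ from every bucket. Also $|G^*|=O(\ell g)$. Steps 1–4 thus use $O(\ell gL)=O(v/L)$ comparisons, which is at most $v$.

*Blocks.* Every core has size between $m/3$ and $2m/3$. The number of tokens handed to an agent is Poisson with mean at most $4g\gamma\le4\sqrt m$. So $|S_i\setminus W_i|=O(\sqrt m)\le m/L^2$ for all $i$, and all block sizes are admissible. The number of cores containing a given pair is binomial with mean $\mu=sm^2/(4n^2)\ge4L$. It is therefore at most $4L\mu=Lsm^2/n^2$.

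*Bad agents.* A uniformly random order is correct on $G_0$ with probability $1/\lceil L\rceil!=n^{-\omega(1)}$. So no bad agent is paid.

Finally, a given pair lies in no good agent's core with probability at most $\exp(-s\pi\alpha^2)\le\exp(-4L)\le n^{-5}$. A union bound over the $\binom n2$ pairs, together with the negligible probability of aborting, proves the last claim. ∎

### Configurations

We prove Lemmas 3.2 and 3.3 in the ideal process, with error term $n^{-5}$. This implies the stated versions, because $D,J\le n$, $1/w\le n^2$, and aborting has negligible probability.

Fix agent $i$ and his circle $F_i$. By averaging over his random choices, we may assume that his strategy is deterministic. Extend it arbitrarily to any situation that arises only in the ideal process.

The *type* of a token is the item or ordered pair that it holds. For a type $t$ and a set $A\subseteq F_i$, let $N_{t,A}$ count the tokens of type $t$ whose recipients within $F_i$ are exactly $A$. A *configuration* $\omega$ consists of the ranking $\sigma$, the bucket sizes, all counts $N_{t,A}$, and the cores $(W_j)_{j\in F_i}$. It determines $G^*$, the blocks that the agent sees, his history and his written order.

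The ranks of the sample in step 1 form a uniformly random set whatever $\sigma$ is. So the bucket sizes are independent of $\sigma$. Given both, Poisson splitting shows that the counts $N_{t,A}$ are independent Poisson variables with means
$$\lambda_t\,\gamma^{|A|}(1-\gamma)^{|F_i|-|A|},$$
where
$$\lambda_x=\frac gn,\qquad\lambda_{(x,y)}=\frac gb\cdot\frac{2^{-|a-a'|}}{|B_a|\,|B_{a'}|}\quad\text{for }x\in B_a,\ y\in B_{a'}.\tag{9}$$
The cores are independent of all these variables. Note that $(1-\gamma)^{|F_i|}\ge1/2$.

Call a configuration *typical* if:

* **(T1)** all bucket sizes lie in $[n/(2b),2n/b]$, and $|S_i|\le m$;
* **(T2)** every bucket meets $W_i$;
* **(T3)** every item lies in at most $30$ double tokens.

We showed above that (T1) fails with negligible probability. When the bucket sizes are in range, (T2) fails with probability at most $b\exp(-m/(4b))\le n\exp(-\ell/4)$. In the same case, the number of double tokens containing a given item is Poisson with mean at most $12g/n\le12n^{-1/4}$. So (T3) fails with probability $O(n\cdot n^{-31/4})$.

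A configuration is therefore atypical with probability at most $n^{-6}$. Atypical configurations contribute at most $n^{-5}$ to each of $\mathbb E[D]$ and $\mathbb E[J]$.

In a typical configuration, (T2) implies that items adjacent in $S_i$ lie in the same bucket or in consecutive buckets.

### Proof of Lemma 3.2

Let $\omega$ be a typical configuration in which the agent does not fail, and let $e$ be an adjacent pair that he writes wrongly. The set $X=e\setminus G^*$ is nonempty, since otherwise he would fail. Its items belong to $W_i$ and to no token. We construct a configuration $\omega'$ in which these items join $G^*$ while the agent sees the same blocks.

*Case $g^2/n^2\ge gb/(cm^2)$.* For each $x\in X$, raise $N_{x,\emptyset}$ from $0$ to $1$. Raising a Poisson count from $0$ to $1$ multiplies the probability by its mean, so
$$\frac{\mathbb P[\omega']}{\mathbb P[\omega]}\ge\left(\frac g{2n}\right)^{|X|}\ge\frac{g^2}{4n^2}.$$

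*Case $g^2/n^2<gb/(cm^2)$.* Let $t$ be the type that lists the items of $X$ in increasing rank. Remove $X$ from $W_i$, and raise $N_{t,\{i\}}$ from $0$ to $1$. Then
$$\frac{\mathbb P[\omega']}{\mathbb P[\omega]}=\lambda_t\gamma(1-\gamma)^{|F_i|-1}\left(\frac{1-\alpha}\alpha\right)^{|X|}\ge\frac{\lambda_t}{4c}\left(\frac nm\right)^{|X|}.$$
If $|X|=1$, this is at least $g/(4cm)\ge gb/(4cm^2)$. If $|X|=2$, the two items lie in the same or consecutive buckets. By (9) and (T1), $\lambda_t\ge gb/(8n^2)$, so the ratio is at least $gb/(32cm^2)$.

In both cases $\mathbb P[\omega]\le(32/w)\,\mathbb P[\omega']$. The ranking and the blocks in his circle are unchanged, so the agent writes the same order. The set $G^*$ has gained exactly $X$, so $e$ is now tested and he fails in $\omega'$.

Each $\omega'$ arises from at most $12$ pairs $(\omega,e)$. To see this, fix a tested pair $f$ that is written wrongly in $\omega'$. The agent does not fail in $\omega$, so $f$ meets $X$ and hence meets $e$. At most four adjacent pairs meet $f$. Each has three nonempty subsets $X$, and $\omega'$ and $X$ together determine $\omega$.

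Summing over $(\omega,e)$, typical configurations without failure contribute at most $(384/w)\,\mathbb P[\text{fail}]$ to $\mathbb E[D]$. Typical configurations with failure contribute at most $m\,\mathbb P[\text{fail}]\le(1/w)\,\mathbb P[\text{fail}]$. Adding the atypical ones proves the lemma. ∎

### Proof of Lemma 3.3

Let $\omega$ be typical, and let $e=\{x,y\}$ be an adjacent pair that the agent does not compare but writes correctly. Form $\omega'$ by exchanging the ranks of $x$ and $y$, keeping the bucket sizes, the counts $N_{t,A}$ and the cores.

The blocks are unchanged. Within $S_i$, the only comparison whose outcome changes is $e$ itself. So the agent has the same history and writes the same order. In $\omega'$, the pair $e$ is adjacent and written wrongly.

The sum $\sum_t\lambda_t$ does not depend on the ranking. Writing $\lambda'_t$ for the rates in $\omega'$, we get
$$\frac{\mathbb P[\omega']}{\mathbb P[\omega]}=\prod_{t,A}\left(\frac{\lambda_t'}{\lambda_t}\right)^{N_{t,A}}.$$
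Only double tokens that contain $x$ or $y$ affect this product, and by (T3) there are at most $60$ of them.

Each coordinate of such a token moves by at most one bucket. In (9), this changes the power of two by a factor of at most $2$, and the corresponding bucket size by a factor of at most $4$. A token has two coordinates, so it contributes a factor of at least $1/64$. Hence $\mathbb P[\omega]\le64^{60}\,\mathbb P[\omega']$.

The map $(\omega,e)\mapsto(\omega',e)$ is injective. So uncompared adjacent pairs that are written correctly in typical configurations contribute at most $64^{60}\,\mathbb E[D]$ to $\mathbb E[J]$. Those written wrongly contribute at most $\mathbb E[D]$. The lemma follows with $C_1=64^{60}+1$. ∎

### Proof of Lemma 3.4

Let $\prec$ be the partial order implied by the comparisons made so far. The agent runs randomized quicksort. Each call handles an interval $I$ of the true order of his block. Let $J_I$ be the number of the $J$ uncompared adjacent pairs that lie within $I$. Cutting $I$ at these pairs divides it into $J_I+1$ chains of $\prec$.

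The agent computes a partition of $I$ into as few chains of $\prec$ as possible. This takes no comparisons and gives at most $J_I+1$ chains. He already knows the pivot's position in its own chain, and he locates it in each other chain by binary search. The call thus costs at most $J_I\lceil\log(m+1)\rceil$ comparisons.

A fixed item takes part in at most $1+2\sum_{j=2}^m1/j=O(L)$ calls in expectation. Hence $\mathbb E\sum_IJ_I=O(LJ)$, and the total expected cost is $O(L^2J)$. ∎

### Proof of Theorem 3.5

Fix an agent with a stable strategy. Wherever he stops, he could instead run the procedure of Lemma 3.4 and avoid failure altogether. Averaging the stability condition over his stopping histories gives
$$\rho\,\mathbb P[\text{fail}]\le C_2L^2\,\mathbb E[J].$$
By (2), $\rho=770C_1C_2L^2/w$. Lemmas 3.2 and 3.3 then give
$$\mathbb E[D]\le\frac{\mathbb E[J]}{2C_1}+2n^{-5}\le\frac{\mathbb E[D]}2+3n^{-5},$$
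so $\mathbb E[D]\le6n^{-5}$.

A total order with $D=0$ is correct. Since $s=O(nL)$, all written orders are correct except with probability $O(Ln^{-4})$. Combining this with Lemma 3.1, the following hold with probability at least $1-n^{-2}$: the agents who pass are exactly the good ones, their orders are correct, and their blocks cover all pairs. This proves resilience and recovery of the ranking. Balance is part of Lemma 3.1.

An agent can sort his block with at most $mL$ comparisons, and he is then paid with probability at least $\pi$. Since $w\le1/m$, we have $\pi p\ge\psi mL^2$, so his expected utility is nonnegative.

It remains to bound $p$. Write $\Phi(z)$ for the expression in (1) with $z$ in place of $v$. Since $b=\Omega\big(gm/((g+m)L^2)\big)$, we have $1/w=O(L^2\Phi(g))$.

* If $g=\lfloor v/L^4\rfloor$, then $\Phi(g)=O(L^8\Phi(v))$.
* If $g=\lfloor v^*\rfloor$, then $\Phi(g)=O(m)=O(\Phi(v))$. Indeed, either $n^2/(v^*)^2=m$, or $v^*=\sqrt{cm}+c$ and then $cm(m+v^*)/(v^*)^2\le2m$.

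In both cases (2) gives $p=O(\psi L^{12}\Phi)$. ∎

### Proof of Theorem 3.6

PlantSort belongs to both classes, so part 1 follows from Theorems 2.4, 2.5 and 3.5.

For part 2, suppose $v\le v^*$. Then $n^2/v^2\ge mv^*/v$. Also, at least one of $\sqrt{cm}$ and $c$ is at least $v^*/2$, so
$$\frac{cm(m+v)}{v^2}=m\left(\frac{cm}{v^2}+\frac cv\right)\ge\frac{mv^*}{4v}.$$
Thus $\Phi\ge mv^*/(4v)$. By Theorems 2.4 and 2.5, a budget of $\tilde O(\psi n^2/m)$ requires $v=\tilde\Omega(v^*)$.

Conversely, $v=\lceil L^4v^*\rceil$ lies in $[L^4,n^{0.9}]$ and gives $\Phi=O(m)$. The budget of PlantSort is then $O(\psi L^{13}n^2/m)$.

For part 3, each agent is paid with probability at least $\pi-n^{-2}$, so the expected total payment is $\Theta(sp)$. If $m=\lceil\sqrt n\rceil$ and $v$ is polylogarithmic, Theorems 2.4 and 2.5 show that this is $\tilde\Omega(\psi n^2\min\{c,n\})$. If instead $v=\lceil L^4v^*\rceil$, PlantSort costs the principal
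$$O\big(\bar\psi L^4n^{3/4}+\psi L^{13}n^{3/2}\big)$$
in verifications and payments. Comparing each of these with the cost $\Theta(\bar\psi nL)$ of sorting alone proves both claims. ∎
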